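\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}[thm]{Definition}
\newtheorem{proposition}[thm]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\qed}{\hfill$\square$}

\begin{document}

\title{Convergence to Uniformity of Probability Density Quantiles:
a Short Proof by Size Biasing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The probability density quantile (pdQ) of a square-integrable density is its
composition with its quantile function, rescaled to integrate to one. Let $f$ be
a density for which every $\mu_n=\int f^n$, $n\ge1$, is finite. Staudte and Xia
proved that the iterated pdQs of $f$ tend to the uniform density in $L_2$ if and
only if they do so in every $L_r$, $0<r<\infty$, and if and only if
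$\mu_n\mu_{n+2}/\mu_{n+1}^2\to1$. We give a shorter proof, in which one inequality
raises convergence in $L_r$ to convergence in $L_{r+1}$ and no product formulas
for moments are needed. The same method gives convergence for every bounded $f$.
It also shows that convergence in probability is equivalent to the three
conditions above, without the earlier assumption that the moment ratios are
bounded. A family of non-uniform fixed points shows that the conditions can fail.
\end{abstract}

{\em Keywords: convergence in $L_r$ norm; density quantile; fixed point;
lognormal distribution; size bias}

\section{Introduction}\label{sec:intro}

\subsection{Background and summary}\label{sec:background}

Normalizing the density quantile function of \citet{Parzen} gives the probability
density quantile (pdQ) of \citet{Staudte}, a density on the unit interval that
does not depend on location or scale. \citet{SX} studied repeated applications of
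this transformation. Their main result, Theorem~2.4 in the arXiv version whose
numbering we follow, assumes that all iterates exist and characterizes their
convergence to uniformity by a ratio of moments. Their Theorem~2.5 gives
convergence for bounded densities, and their Theorem~2.6 treats convergence in
probability when the moment ratios are bounded.

The argument of \citet{SX}, the only earlier proof known to us, is elementary
but computational. A moment recursion is unrolled into a product of powers of all
the preceding normalizing constants, and an induction identifies these constants.
Two further product formulas evaluate the higher moments of the iterates, which
are then inserted into a polynomial bound for the $L_r$ distance. Each of the two
companion theorems has its own subsequence argument.

We keep their starting point, a change of variables and a variance formula, and
replace the rest. The change of variables says that the values of a pdQ are size
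biased and rescaled at each iteration. Consequently the $L_{r+1}$ distance of one
iterate from uniformity is controlled by the $L_r$ distances of that iterate and
the next, together with one normalizing constant. The higher moments of the
iterates therefore never have to be evaluated.

The facts about size bias behind this approach are well known; see the survey of
\citet{AGK}. Size biasing shifts the moment sequence (their equation~(14)), and it
preserves convergence in distribution when the means converge to the positive mean
of the limit (their Theorem~2.3). We prove the special cases that we use. Limits
of rescaled iterates were studied much earlier, for the related stationary-excess
transformation, by \citet{HS}.

Section~\ref{sec:defns} contains the notation and the basic identity.
Section~\ref{sec:conditions} proves the main theorem, including convergence in
probability, and deduces the bounded case. Examples follow in
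Section~\ref{sec:examples}.

\subsection{Definitions and the size-bias identity}\label{sec:defns}

Densities are Borel probability densities on the real line; they need not be
positive everywhere. Throughout, $U$ is uniform on $(0,1)$.

\begin{definition}\label{def:pdq}
Let $g$ be a density with distribution function $G$ and quantile function
$Q(u)=\inf\{x:G(x)\ge u\}$. If $\kappa=\int g^2<\infty$, the {\em pdQ} of $g$ is
$g^*(u)=g(Q(u))/\kappa$ for $0<u<1$, and zero elsewhere. Put $f^{0*}=f$ and
$f^{(n+1)*}=(f^{n*})^*$. A density $f$ has {\em infinite $*$-order} if all these
iterates exist.
\end{definition}

Since $Q(u)\le x$ exactly when $u\le G(x)$, the variable $Q(U)$ has density $g$.
Hence, for every Borel function $h\ge0$,
\begin{equation}\label{eq:change}
\E\,h\big(\kappa\,g^*(U)\big)=\int g(x)\,h(g(x))\,dx .
\end{equation}
The choice $h(t)=t$ confirms that $g^*$ is a density.

For $f$ of infinite $*$-order write $\kappa_n=\int (f^{n*})^2$ and
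$W_n=f^{n*}(U)$. Convergence of $f^{n*}$ to $1$ in $L_r$ means
$\E|W_n-1|^r\to0$, and convergence in probability means that $W_n\to1$ in
probability. For $n\ge1$ the density $f^{n*}$ lives on $(0,1)$, so
(\ref{eq:change}) becomes the {\em size-bias identity}
\begin{equation}\label{eq:bias}
\E\,h(\kappa_nW_{n+1})=\E\big[W_n\,h(W_n)\big].
\end{equation}
Also $\E W_n=1$ and $\E W_n^2=\kappa_n$ for $n\ge1$, so
\begin{equation}\label{eq:var}
\E(W_n-1)^2=\kappa_n-1 .
\end{equation}

\section{Convergence of iterated pdQs via size biasing}\label{sec:convergence}

\subsection{Conditions for convergence}\label{sec:conditions}

Let $\mu_k(g)=\int g^k$ for $k\ge1$, and for a pdQ let $\mu_0=1$, the length of
the unit interval. When these numbers are finite, set
\[
\rho_k(g)=\frac{\mu_k(g)\,\mu_{k+2}(g)}{\mu_{k+1}(g)^2}.
\]
The following result is contained in \citet[Proposition~2.2]{SX}. We prove it by
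observing that the $*$-transformation shifts the sequence $(\rho_k)$ by one place.

\begin{proposition}\label{prop:shift}
A density $f$ has infinite $*$-order if and only if $\mu_k(f)<\infty$ for all
$k\ge1$. In that case $\kappa_n=\rho_n(f)$ for all $n\ge1$.
\end{proposition}

\noindent{\bf Proof of Proposition~\ref{prop:shift}:}
With $h(t)=t^k$, equation (\ref{eq:change}) reads
\[
\mu_k(g^*)=\mu_{k+1}(g)/\kappa^k,\qquad k\ge0 .
\]
If all $\mu_k(f)$ are finite, then $f^*$ exists and inherits this property, so all
iterates exist. Conversely, if $f^{n*}$ exists, then $n$ applications of the
display lead from $\mu_1(f^{n*})=1$ to $\mu_{n+1}(f)<\infty$. Finally, the powers
of $\kappa$ cancel in $\rho_k$, giving $\rho_k(g^*)=\rho_{k+1}(g)$. Thus
$\rho_n(f)=\rho_0(f^{n*})=\kappa_n$. \qed

\begin{thm}\label{thm:main}
Let $f$ be a density of infinite $*$-order, and write $\mu_n=\mu_n(f)$. As
$n\to\infty$, the following are equivalent:
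\begin{description}
\item[(i)] $f^{n*}\to1$ in $L_2$;
\item[(ii)] $f^{n*}\to1$ in $L_r$ for every $0<r<\infty$;
\item[(iii)] $\mu_n\mu_{n+2}/\mu_{n+1}^2\to1$;
\item[(iv)] $f^{n*}\to1$ in probability.
\end{description}
\end{thm}

\noindent{\bf Remark}
The equivalence of (i)--(iii) is Theorem~2.4 of \citet{SX}. Their Theorem~2.6 adds
(iv) under the further assumption that the sequence in (iii) is bounded.

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:main}:}
By (\ref{eq:var}) and Proposition~\ref{prop:shift}, each of (i) and (iii) says
that $\kappa_n\to1$. Clearly (ii) implies (i), and (i) implies (iv) by Chebyshev's
inequality.

(i) $\Rightarrow$ (ii): Suppose that $W_n\to1$ in $L_r$ for some $r\ge2$. Since
$\kappa_n\to1$, also $\kappa_nW_{n+1}\to1$ in $L_r$. Multiply
$|W_n-1|\le 1+W_n$ by $|W_n-1|^r$, take expectations, and apply (\ref{eq:bias})
with $h(t)=|t-1|^r$:
\begin{equation}\label{eq:step}
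\E|W_n-1|^{r+1}\;\le\;\E|W_n-1|^r+\E|\kappa_nW_{n+1}-1|^r\;\longrightarrow\;0 .
\end{equation}
Starting from $r=2$, this gives every integer $r\ge2$. Convergence for one
exponent implies it for all smaller positive ones by Jensen's inequality.

(iv) $\Rightarrow$ (i): For $0<\varepsilon<1$, identity (\ref{eq:bias}) and
bounded convergence give
\[
\Prob\big(|\kappa_nW_{n+1}-1|\le\varepsilon\big)
=\E\big[W_n\,\mathbf{1}_{\{|W_n-1|\le\varepsilon\}}\big]\longrightarrow1 .
\]
So $\kappa_nW_{n+1}$ and $W_{n+1}$ both tend to $1$ in probability, and therefore
the constants $\kappa_n$ tend to $1$. \qed

\bigskip
For the bounded case, let $\|g\|_\infty$ denote the essential supremum of $g$.

\begin{thm}\label{thm:bounded}
A bounded density $f$ has infinite $*$-order, and
\begin{description}
\item[(i)] for $n\ge1$, $\|f^{(n+1)*}\|_\infty\le\|f^{n*}\|_\infty$, with equality
if and only if $f^{n*}=1$ almost everywhere on $(0,1)$;
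\item[(ii)] $f^{n*}\to1$ in $L_r$ for every $0<r<\infty$.
\end{description}
\end{thm}

\noindent{\bf Remark}
This is Theorem~2.5 of \citet{SX}, except that (i) is stated there for $n=0$ as
well. That case holds, by the proof below, when $f$ lives on $[0,1]$. It is false
in general: the standard normal density has $\|f\|_\infty=1/\sqrt{2\pi}$ and
$\|f^*\|_\infty=\sqrt2$.

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:bounded}:}
By (\ref{eq:change}), for $t>0$ the set $\{\kappa g^*>t\}$ is null exactly when
$\{g>t\}$ is null. Hence $\|g^*\|_\infty=\|g\|_\infty/\kappa$. All iterates of $f$
are therefore bounded and square integrable, and
\[
\kappa_n=\|f^{n*}\|_\infty\big/\|f^{(n+1)*}\|_\infty .
\]
Part (i) now follows from (\ref{eq:var}). For $n\ge1$ the norms are non-increasing
and at least $1$, so they have a positive limit. Thus $\kappa_n\to1$, and (ii)
follows from (\ref{eq:var}) and Theorem~\ref{thm:main}. \qed

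\subsection{Examples of convergence and non-convergence}\label{sec:examples}

\subsubsection*{Example 1: An unbounded density whose iterates converge.}

\citet{SX} consider $f(x)=-\ln x$ on $(0,1)$. Here $\mu_n=n!$, so
$\rho_n(f)=(n+2)/(n+1)\to1$ and all four conditions of Theorem~\ref{thm:main}
hold.

\subsubsection*{Example 2: Non-uniform fixed points.}

\citet[Section~2.2]{SX} report that they could not find a density whose iterates
fail to converge to uniformity. Identity (\ref{eq:bias}) suggests where to look,
because size biasing merely rescales a lognormal variable; for this classical
property see \citet{PK} and \citet[Section~9]{AGK}. Let $\Phi$ be the standard
normal distribution function, let $z_u=\Phi^{-1}(u)$, and for $\sigma>0$ put
\[
f(u)=\exp(\sigma z_u-\sigma^2/2),\qquad 0<u<1 .
\]
This is the density of $F(u)=\Phi(z_u-\sigma)$, whose quantile function is
$Q(u)=\Phi(z_u+\sigma)$. Therefore
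\[
f(Q(u))=\exp(\sigma z_u+\sigma^2/2)=e^{\sigma^2}f(u),
\]
so $\kappa=e^{\sigma^2}$ and $f^*=f$. Thus $f$ has infinite $*$-order,
$\kappa_n=e^{\sigma^2}>1$ for all $n$, and all four conditions of
Theorem~\ref{thm:main} fail.

\section{Summary and Discussion}\label{sec:summary}

For a density of infinite $*$-order, the convergence theorem rests on two
consequences of one change of variables. The $*$-transformation shifts the moment
ratios, which identifies the $L_2$ criterion, and inequality (\ref{eq:step})
carries convergence from each exponent to the next. Applying the same identity to
an indicator function shows that convergence in probability already suffices.

Example~2 shows that existence of all iterates does not by itself give convergence
to uniformity. We have not described the behaviour of the iterates when the moment
criterion fails. By (\ref{eq:bias}), the laws of their values evolve by rescaled
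size biasing, so results on that operation are a natural starting point.

\begin{thebibliography}{9}

\bibitem[Arratia et~al.(2019)]{AGK}
{\sc Arratia, R., Goldstein, L., \& Kochman, F.} 2019.
Size bias for one and all.
{\em Probab. Surveys}, {\bf 16}, 1--61. Numbering as in arXiv:1308.2729.

\bibitem[Harkness \& Shantaram(1969)]{HS}
{\sc Harkness, W.L., \& Shantaram, R.} 1969.
Convergence of a sequence of transformations of distribution functions.
{\em Pacific J. Math.}, {\bf 31}(2), 403--415.

\bibitem[Pakes \& Khattree(1992)]{PK}
{\sc Pakes, A.G., \& Khattree, R.} 1992.
Length-biasing, characterization of laws and the moment problem.
{\em Austral. J. Statist.}, {\bf 34}, 307--322.

\bibitem[Parzen(1979)]{Parzen}
{\sc Parzen, E.} 1979.
Nonparametric statistical data modeling.
{\em J. Amer. Statist. Assoc.}, {\bf 74}, 105--131.

\bibitem[Staudte(2017)]{Staudte}
{\sc Staudte, R.G.} 2017.
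The shapes of things to come: probability density quantiles.
{\em Statistics}, {\bf 51}, 782--800.

\bibitem[Staudte \& Xia(2018)]{SX}
{\sc Staudte, R.G., \& Xia, A.} 2018.
Divergence from, and convergence to, uniformity of probability density quantiles.
{\em Entropy}, {\bf 20}(5), 317. Statements and numbering as in arXiv:1701.04921,
version dated 15 March 2018.

\end{thebibliography}

\end{document}
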